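# A Circle Law for the Asymptotic Capacity of Filtered Constant-Envelope Gaussian Channels with Limited Spectral Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time signal of constant envelope is passed through an ideal band filter and observed in additive white Gaussian noise (AWGN). At most a fraction $\varepsilon$ of the power of each codeword may lie outside the band, where spectra are defined by Fourier series on the codeword interval. The capacity is determined for every $\varepsilon\in(0,1]$ and every signal-to-noise ratio $\mathrm{SNR}\ge1$. The error is bounded uniformly in the SNR and is $O(\log^2\log(1/\varepsilon))$ for small $\varepsilon$. For $\mathrm{SNR}\ge\varepsilon^{-2}$, the capacity is $\log(\varepsilon\,\mathrm{SNR})$ to within an absolute constant, so the useful power is comparable to the power that the filter may remove. At lower SNR, the penalty relative to Shannon's formula, plotted against the rate, is asymptotically a quarter circle of radius $\log(1/\varepsilon)$. The method is also applied to strictly bandlimited signals whose peak-to-average power ratio is close to one.

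## I. Introduction

A transmitter that modulates only the phase of its carrier can drive its amplifier into saturation. In an optical fiber without dispersion, it also avoids the data-dependent phase shifts of the Kerr effect. The price is usually calculated from a sampled model, in which each symbol lies on a ring. This model gives about $\frac12\log_2\mathrm{SNR}+1.1$ bits per symbol. Its study goes back to Blachman [2], and Ho and Kahn applied it to optical systems [3]. Goebel, Essiambre, Kramer, Winzer and Hanik recover the formula as the phase term of their polar decomposition [1, Sec. III-B].

The sampled model does not describe what happens between the samples. A varying phase spreads the spectrum, and a filter then removes part of the power. For white phase noise, this effect is called *spectral loss* in [1, Sec. IV-C]; see also [4]. We ask how much information phase modulation can carry when its own spectral loss is limited. This is the usual fractional out-of-band power constraint on bandwidth.

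Earlier work treats neighboring problems. Ozarow, Wyner and Ziv showed that filtered two-level signals lose only a constant factor in SNR when the out-of-band power is unrestricted [5]. Bounds on that factor are developed in [6], [7]. Kuo and Chugg consider constant-envelope signals with the bandwidth defined by Carson's rule [8], and rates of particular continuous phase modulations are evaluated in [9]. These works do not determine how capacity depends on the permitted loss.

Section II states this dependence for an ideal filter and AWGN. Section III constructs signal sets that attain it up to a constant. The upper bound has two parts. Section IV proves a reflection inequality that relates losses above the noise level to losses below it, and Section V treats the latter. Applications follow in Section VI. The appendices collect covering estimates and one geometric lemma.

Several tools have earlier sources. Reflecting zeros to change a phase without changing the envelope is classical [10]; it is used in [11], whose periodic signal model we adopt. Rapid switching is used in [5] to imitate intermediate amplitudes. Bounding Jacobian integrals by Bézout's theorem is standard [12]. The use of Green energy to count analytic functions is in the spirit of [13].

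## II. A Circle Law for Capacity

We normalize the bandwidth to one and measure information in nats. Codewords last $N$ time units, where $N$ is odd, and we put $n=N-1$. Signals are extended periodically and have the norms
$$\|f\|_p=\Big(\frac1N\int_0^N|f(t)|^p\,dt\Big)^{1/p},\qquad \|f\|=\|f\|_2 .$$
Let $\mathcal P$ be the span of $e^{j2\pi mt/N}$, $|m|\le n/2$, and let $\Pi$ be the orthogonal projection onto $\mathcal P$. For $X\in\mathcal P$, $\|X\|^2$ is also the average of $|X|^2$ over the $N$ integer sampling times.

The channel is
$$Y=\sqrt P\,\Pi U+W,\qquad |U(t)|=1,\qquad \|U-\Pi U\|^2\le\varepsilon. \tag{1}$$
The $N$ samples of $W\in\mathcal P$ are independent circular Gaussian variables of unit variance, so $P$ is the SNR. Each codeword $U$ is a measurable function satisfying both constraints. Let $C(P,\varepsilon)$ be the supremum of the rates achievable with vanishing error probability as $N\to\infty$.

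Put $S=\ln P$ and $A=\ln(1/\varepsilon)$, and define
$$F(S,A)=\begin{cases}\frac12\Big(S+A-\sqrt{2A^2-(S-A)^2}\Big), & 0\le S\le 2A,\\[1mm] S-A, & S\ge 2A.\end{cases} \tag{2}$$

**Theorem 1.** *There is an absolute constant $c$ such that, for all $P\ge1$ and $0<\varepsilon\le1$,*
$$F(S,A)-c\;\le\; C(P,\varepsilon)\;\le\; F(S,A)+c\ln^2(2+A). \tag{3}$$
*If $P\ge\varepsilon^{-2}$, then*
$$|C(P,\varepsilon)-\ln(\varepsilon P)|\le c. \tag{4}$$

For $S\le2A$, the function $F$ satisfies
$$(S-F)^2+(A-F)^2=A^2 .$$
Thus the SNR penalty $S-F$ follows a quarter circle as the rate $F$ grows from $0$ to $A$. At higher rates the penalty stays equal to $A$.

To prove the theorem, we count distinguishable signals. For $\mathcal S\subset\mathcal P$, let $e^{NH(\mathcal S,\rho)}$ be the least number of closed balls of radius $\rho$ that cover $\mathcal S$. A volume comparison gives
$$H(\mathcal S,\rho)\le H(\mathcal S,\rho')+2\ln(3\rho'/\rho),\qquad \rho\le\rho'. \tag{5}$$
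Define
$$\mathcal U(\delta)=\{\Pi U:\ |U|=1,\ \|U-\Pi U\|\le\delta\},$$
and take $\delta=\sqrt\varepsilon$ and $\rho=P^{-1/2}$.

A maximal $3\rho$-separated subset of $\mathcal U(\delta)$ is a code with vanishing error probability, because $\|W\|\to1$ in probability. Conversely, once the receiver is told which ball of a $\rho$-cover contains $\Pi U$, the remaining mutual information is at most $N\ln2$. By (5) and Fano's inequality,
$$\liminf_N H(\mathcal U(\delta),\rho)-O(1)\le C(P,\varepsilon)\le\limsup_N H(\mathcal U(\delta),\rho)+O(1). \tag{6}$$

From now on, $L=\ln(1/\delta)$ and $\rho=\delta^\gamma$. Then $F=L\psi(\gamma)$, where
$$\psi(\gamma)=\begin{cases}1+\gamma-\sqrt{2-(\gamma-1)^2},&0\le\gamma\le2,\\ 2\gamma-2,&\gamma\ge2.\end{cases}$$
All implied constants are absolute, and $N$ is sufficiently large for the given $\delta$ and $\rho$.

Since $F$ is Lipschitz, changing $\delta$ or $\rho$ by a constant factor changes $F$ by $O(1)$. We may also assume that $\delta$ is below a small absolute constant. The remaining cases follow from monotonicity in $\varepsilon$ and from $C\le\ln(1+P)$.

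## III. Constant-Envelope Signal Sets

The construction has three layers. The first modulates the phase of a nearly flat bandlimited signal. The other two use the filter to convert small phase changes into amplitude changes.

### A. Displacement of zeros

**Lemma 1.** *Let $1\le s\le\sqrt2$, $0\le\kappa\le\frac12$ and $k=\lfloor\kappa n\rfloor$. There is a set $\mathcal X\subset\mathcal P$ whose members satisfy $\big||X(t)|-1\big|\le2\delta$ and have winding number $k-n/2$ over one period, such that*
$$H(\mathcal X,\rho)\ge2\kappa\ln\frac1\rho-L\Big(s\kappa^2+\frac{(1-s+s\kappa)_+^2}{s}\Big)-O(1). \tag{7}$$

*Proof.* For $\kappa=0$, take the single tone $e^{-j\pi nt/N}$. Otherwise put $r=\delta^{s/n}$. Let $\mathcal Q\subset\mathbb C^k$ consist of the polynomials $q(z)=\sum_{l<k}q_lz^l$ with
$$|q(z)|\le\tfrac14\quad(|z|\le1),\qquad |q(z)|\le\delta^{1-s}\quad(|z|\le1/r).$$

Let $\eta=e^{j2\pi/n}$. On each circle $|z-\eta^i|=1/(2n)$ we have
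$$|z^n-1|\ge2-\sqrt e>\tfrac14e^{1/4}\ge|q(z)|.$$
By Rouché's theorem, $z^n-1+q(z)$ has exactly one zero $\zeta_i(q)$ inside each circle. These zeros are holomorphic in $q$ near $\mathcal Q$. The points $w_i=r\zeta_i$ lie in the open unit disk.

For a set $I\subset\{1,\dots,n\}$ of size $k$, to be chosen below, let $\mathcal X$ consist of the signals
$$X_q(t)=z^{-n/2}\prod_{i\in I}(z-w_i)\prod_{i\notin I}(1-\bar w_iz),\qquad z=e^{j2\pi t/N},\quad q\in\mathcal Q.$$
Their winding number is $k-n/2$. Their envelope is $|z^n-r^n+r^nq(z/r)|$, which is within $2\delta$ of one.

The instantaneous frequency is
$$\operatorname{Im}\frac{X_q'}{X_q}=\frac{2\pi(k-n/2)}N+2\pi\operatorname{Re}\sum_{m\ge1}\nu_mz^{-m},\qquad \nu_m=\frac1N\Big(\sum_{i\in I}w_i^m-\sum_{i\notin I}w_i^m\Big).$$
Put $\nu=(\nu_1,\dots,\nu_k)$. The envelope bounds and Bernstein's inequality give
$$|\nu(q)-\nu(\tilde q)|\le O(1)\,\|X_q-X_{\tilde q}\|. \tag{8}$$
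It therefore suffices to bound the volume of $\nu(\mathcal Q)$ from below.

At $q=0$ we have $\partial\zeta_i/\partial q_l=-\eta^{i(l+1)}/n$. Since $1\le m+l<n$, it follows that
$$\frac{\partial\nu_m}{\partial q_l}=-\frac{2mr^m}{nN}\sum_{i\in I}\eta^{i(m+l)}.$$
The matrix of these sums has determinant of modulus $|\Delta_I|^2$, where $\Delta_I=\det[\eta^{il}]_{i\in I,\,0\le l<k}$. The Cauchy–Binet formula gives $\sum_I|\Delta_I|^2=n^k$. Choose $I$ with $|\Delta_I|^2\ge2^{-n}n^k$. As $k!/N^k\ge e^{-N}$,
$$|\det\nu'(0)|\ge e^{-O(N)}r^{k(k+1)/2}.$$

Next we bound the multiplicity of $\nu$. The polynomials $f_+=\prod_{i\in I}(1-w_iz)$ and $f_-=\prod_{i\notin I}(1-w_iz)$ satisfy
$$f_+f_-\equiv1\pmod{z^{n-k+1}},\qquad f_+\equiv f_-\exp\Big(-N\sum_{m\le k}\frac{\nu_mz^m}m\Big)\pmod{z^{k+1}}.$$
For given $\nu$, these are $n-k$ quadratic and $k$ linear equations in the $n$ nonconstant coefficients. Because the zeros are simple, $q$ locally parametrizes the solutions of the first congruence. Each $q$ with $\det\nu'(q)\ne0$ therefore gives an isolated solution of the system. By Bézout's theorem, there are at most $2^n$ such $q$.

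The set $\mathcal Q$ is convex and invariant under $q\mapsto e^{j\theta}q$. The mean value inequality for the holomorphic function $\det\nu'$ yields
$$\operatorname{vol}\nu(\mathcal Q)\ge2^{-n}\int_{\mathcal Q}|\det\nu'|^2\ge2^{-n}|\det\nu'(0)|^2\operatorname{vol}\mathcal Q .$$
By estimate (A3) of Appendix A, this is at least
$$e^{-O(N)}\frac{\pi^k}{k!}\,r^{k(k+1)}\prod_{l<k}\delta^{2(1-s+sl/n)_+}.$$
By (8), each ball of a $\rho$-cover of $\mathcal X$ accounts for volume at most $e^{O(N)}\rho^{2k}\pi^k/k!$. Division gives (7). ∎

For $0\le\gamma\le2$, choose
$$\tau=|\gamma-1|,\qquad s=\sqrt{2-\tau^2},\qquad \kappa=\frac{s-\tau}{2s}. \tag{9}$$
The factor multiplying $L$ in (7) is then $(2-s-\tau)/s$. Hence
$$H(\mathcal X,\delta^{1-\tau})\ge(2-\tau-s)L-O(1),\qquad H(\mathcal X,\delta)\ge(2-2/s)L-O(1). \tag{10}$$

The signal $U=X/|X|$ has constant envelope. Both $\|U-\Pi U\|$ and $\|\Pi U-X\|$ are at most $2\delta$. For $\gamma\le1$ we have $2-\tau-s=\psi(\gamma)$, so (10) proves the lower bound of Theorem 1 in this range.

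### B. Filtered sidebands

Let $1<\gamma\le2$ and $\lambda=\delta^\tau$, so that $\rho=\delta\lambda\ge\delta^2$. Take a maximal $10\delta$-separated subset of $\mathcal X$. For each of its members $X$, put $U=X/|X|$ and
$$U_Z=U\exp\big(j\delta\operatorname{Re}(\bar UZ)\big),\qquad Z\in\mathcal B=\{Z\in\mathcal P:\|Z\|_\infty\le1\}.$$
Since $\|U_Z-X\|\le3\delta$, the signals $\Pi U_Z$ belong to $\mathcal U(3\delta)$. No ball of radius $\rho$ meets the families of two different $X$. Moreover,
$$\|\Pi U_Z-\Pi U-j\delta MZ\|\le\delta^2,\qquad MZ=\tfrac12\big(Z+\Pi(U^2\bar Z)\big). \tag{11}$$

The real-linear map $Z\mapsto\Pi(U^2\bar Z)$ is a symmetric contraction that anticommutes with multiplication by $j$. Its eigenvalues are therefore $\pm\mu_1,\dots,\pm\mu_N$, with $0\le\mu_i\le1$. Let $b_l$ and $c_l$ be the Fourier coefficients of $U^2$ and $X^2$. The Hilbert–Schmidt norm gives $\sum_i\mu_i^2=\sum_l(N-|l|)_+|b_l|^2$. Since $\|U^2-X^2\|=O(\delta)$ and $c_l=0$ for $|l|>n$,
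$$\sum_i(1-\mu_i^2)=\sum_l\min(|l|,N)|b_l|^2\ge\Big|\sum_ll|c_l|^2\Big|-O(N\delta)\ge n-2k-O(N\delta). \tag{12}$$
For the last step, note that
$$\sum_ll|c_l|^2=\frac1\pi\int_0^N|X|^4\operatorname{Im}(X'/X)\,dt,$$
which is twice the winding number up to $O(N\delta)$.

The eigenvalues $m_1,\dots,m_{2N}$ of $M$ are the numbers $(1\pm\mu_i)/2$. For $y\in[0,1]$ we have $\ln^+(y/(4\lambda))\ge y\ln(1/\lambda)-2$. Taking $y=1-\mu_i^2$ and using (12), we obtain
$$\sum_{i=1}^{2N}\ln^+(m_i/\lambda)\ge(N+n-2k)\tau L-O(N).$$

By (A3), $\mathcal B$ occupies a fraction $e^{-O(N)}$ of the unit ball. The preimage under $M$ of a ball of radius $2\lambda$ occupies a fraction at most $e^{O(N)}\prod_i\min(1,\lambda/m_i)$. Indeed, differences of its points in the unit ball satisfy $\|Z\|^2+\|MZ\|^2/\lambda^2\le20$. Combining these facts with (10) and (11),
$$H(\mathcal U(3\delta),\rho)\ge\Big(2-\frac2s+(2-2\kappa)\tau\Big)L-O(1)=(2+\tau-s)L-O(1). \tag{13}$$
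The right side is $L\psi(\gamma)-O(1)$.

### C. Deliberate spectral loss

Let $\gamma>2$. By (13) with $\gamma=2$, the set $\mathcal U(3\delta)$ contains $e^{N(2L-O(1))}$ points $\Pi U$ that are $10\delta^2$-separated. For each of them and each $Z\in\mathcal B$, put
$$V=(1-\delta^2)U+\delta^2Z,\qquad \tilde U=V+j\,u(t)\frac V{|V|}\sqrt{1-|V|^2},$$
where $u(t)=\pm1$ is a square wave. We have $1-2\delta^2\le|V|\le1$, $|\tilde U|=1$ and $\|\tilde U-U\|\le3\delta$.

As the frequency of $u$ tends to infinity, $\Pi\tilde U$ tends to $(1-\delta^2)\Pi U+\delta^2Z$. The rapid phase modulation acts as an attenuation, just as white phase noise does in [1]. Thus the closure of $\mathcal U(6\delta)$ contains $e^{N(2L-O(1))}$ disjoint translates of $\delta^2\mathcal B$. By volume,
$$H(\mathcal U(6\delta),\rho)\ge2L+2\ln(\delta^2/\rho)-O(1)=L\psi(\gamma)-O(1).$$
This completes the lower bounds in Theorem 1.

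## IV. A Reflection Inequality

We now compare two resolutions that lie symmetrically about $\delta$ on a logarithmic scale. For a general set, (5) charges $4\ln(1/\lambda)$ for passing from $\delta/\lambda$ to $\delta\lambda$. The constant envelope halves this cost.

**Proposition 1.** *For $\delta\le\lambda\le1$,*
$$H(\mathcal U(\delta),\delta\lambda)\le H(\mathcal U(\delta),\delta/\lambda)+2\ln(1/\lambda)+O(1). \tag{14}$$

The proof uses one determinant twice. It measures how far a phase perturbation can move the filtered signal. It also measures how quickly a bandlimited perturbation destroys a flat envelope.

*Proof.* For $V\in L^2$, define a real-linear map on $\mathcal P$ and its regularized determinant by
$$K_VZ=\operatorname{Re}(\bar VZ),\qquad J(V)=\det(\lambda^2+K_V^*K_V)^{1/2}.$$
For real $\xi$ we have $K_V^*\xi=\Pi(V\xi)$. The Hilbert–Schmidt norm of $K_V$ is $\sqrt N\|V\|$. The function $x\mapsto\frac12\ln(\lambda^2+x^2)$ has Lipschitz constant $1/(2\lambda)$, so Mirsky's inequality gives
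$$|\ln J(V)-\ln J(\tilde V)|\le N\|V-\tilde V\|/\lambda. \tag{15}$$

Fix a ball of radius $\delta/\lambda$. Let $\{X_a=\Pi U_a\}$ be a maximal $\delta$-separated subset of its intersection with $\mathcal U(\delta)$.

*1) Phase perturbations.* Suppose that $U$ satisfies the constraints and $\|\Pi U-X_a\|\le\delta$. Then $\|U-U_a\|\le3\delta$. Write
$$U=U_a(1+j\xi-\chi),\qquad \xi=\operatorname{Im}(\bar U_aU),\qquad \chi=\tfrac12|U-U_a|^2 .$$
Then $\|\xi\|\le3\delta$, $\|\chi\|_1\le5\delta^2$, and
$$\Pi U=X_a+jK_{U_a}^*\xi-\Pi(U_a\chi).$$
By (A1), the possible middle terms are covered by $e^{O(N)}\lambda^{-2N}J(U_a)$ balls of radius $\delta\lambda/2$. By (A2), the possible last terms are covered by $e^{O(N)}$ such balls, since $\delta^2\le\delta\lambda$. It remains to show that
$$\sum_aJ(U_a)\le e^{O(N)}. \tag{16}$$

*2) Envelope perturbations.* Let $\mathcal D$ be the union of the disjoint open balls of radius $\delta/2$ about the $X_a$. On the ball about $X_a$ we have $\|X-U_a\|\le2\delta$. Hence $J(X)\ge e^{-2N}J(U_a)$ by (15), and $\||X|^2-1\|_1=O(\delta)$.

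Consider the quadratic map
$$\Psi(X)=\big(\tfrac12|X|^2,\ \lambda X\big)$$
into a real Euclidean space of dimension $4N-1$. Its $2N$-dimensional Jacobian is $J(X)$. By (A2) and the radius of the fixed ball, $\Psi(\mathcal D)$ is covered by $e^{O(N)}$ balls of radius $\delta$.

In orthonormal coordinates, the Cauchy–Binet formula bounds $J$ by the sum of the moduli of at most $2^{4N}$ minors. Each minor is the Jacobian determinant of a coordinate projection of $\Psi$. By Bézout's theorem, this projection takes any value at no more than $2^{2N}$ nonsingular points. A change of variables gives
$$\int_{\mathcal D}J(X)\,dX\le e^{O(N)}\delta^{2N}\pi^N/N!.$$
Dividing by the volume of a ball of radius $\delta/2$ proves (16). ∎

Take $\lambda=\delta$. Since $H(\mathcal U(\delta),1)=0$, we obtain $H(\mathcal U(\delta),\delta^2)\le2L+O(1)$. Together with (5) and (6), this proves the upper bound in (4).

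For $1\le\gamma\le2$, we have
$$\psi(\gamma)=\psi(2-\gamma)+2(\gamma-1).$$
Thus (14) reduces the remaining upper bound in (3) to the case $\gamma\le1$.

## V. Nearly Flat Bandlimited Signals

Define
$$\mathcal A(\delta)=\{X\in\mathcal P:\ \||X|^2-1\|_1\le\delta\}.$$
The Cauchy–Schwarz inequality gives $\mathcal U(\delta)\subset\mathcal A(2\delta)$. The following estimate therefore completes the proof of Theorem 1.

**Proposition 2.** *For $0\le\gamma\le1$,*
$$H(\mathcal A(\delta),\delta^\gamma)\le L\psi(\gamma)+O(\ln^2L).$$

In this section, $T=\lceil L^4\rceil$. The letter $Q$ denotes a factor of at most $\exp(O(\ln^2L))$, which may change between occurrences.

### A. Reduction to blocks

Call $X\in\mathcal P$ *flat at $t_0$* if
$$\int_{\mathbb R}\frac{\big||X(t)|^2-1\big|}{1+(t-t_0)^2}\,dt\le TL\delta. \tag{17}$$

**Lemma 2.** *The signals that are flat at $0$ can be divided into at most*
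$$\exp\big(2TL\psi(\gamma)+O(T\ln^2L)\big)$$
*classes, such that two signals in one class differ by at most $Q\delta^\gamma$ on $[-T,T]$.*

To deduce Proposition 2, divide the sampling times into blocks of length $2T$ and a remainder. For $X\in\mathcal A(\delta)$, the integrals (17) at the block centers sum to $O(N\delta)$. Hence (17) fails for $O(N/(TL))$ blocks. These blocks and the remainder contain $O(N/L)$ samples.

We specify which blocks fail and the class of every other block. The remaining samples form a vector of Euclidean norm at most $\sqrt{2N}$. Specifying it to accuracy $\delta\sqrt N$ takes $\delta^{-O(N/L)}=e^{O(N)}$ choices. These data determine $X$ to within $Q\delta^\gamma$, and (5) gives the proposition.

The rest of this section proves Lemma 2.

### B. Power sums of zeros

Let $X$ be flat at $0$, and write $X^*(z)=\overline{X(\bar z)}$ and $z=x+jy$. Both $X$ and $XX^*-1$ are reproduced by convolution with a fixed kernel whose Fourier transform is smooth, compactly supported, and equal to one on $[-1,1]$. This kernel is $O(1/(1+x^2))$ for $|y|\le1$. Thus (17) gives
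$$|XX^*-1|\le Q\delta,\qquad |X|=O(1)\qquad(|x|\le8T,\ |y|\le1).$$
In each half-plane, $|X(z)|e^{-\pi|y|}$ is bounded by the Poisson integral of $|X(t)|$. Using (17) again, we obtain $|X(z)|=O(e^{\pi|y|})$ for $|z|\le8T$.

Let $p$ be the Taylor polynomial of $X$ of order $30T$. By Cauchy's estimates, $|p-X|=O(e^{8\pi T}4^{-30T})\le\delta$ for $|z|\le2T$. In particular,
$$|pp^*-1|\le Q\delta\qquad(|x|\le T+1,\ |y|\le1). \tag{18}$$

Write the zeros of $p$ as $\frac T2(\omega_i+1/\omega_i)$ with $0<|\omega_i|\le1$. The map $\omega\mapsto\frac T2(\omega+1/\omega)$ sends the annulus $|\ln|\omega||\le1/(2T)$ into the rectangle in (18). Hence $|\omega_i|<e^{-1/(2T)}$. Factoring $p$ gives
$$\ln p(T\cos\theta)=c_0-2\sum_{m\ge1}\Lambda_m\cos m\theta,\qquad \Lambda_m=\frac1m\sum_i\omega_i^m. \tag{19}$$
Cauchy's estimates for $\ln(pp^*)$ on the annulus give
$$|\operatorname{Re}c_0|\le Q\delta,\qquad |\operatorname{Re}\Lambda_m|\le Q\delta\,e^{-m/(2T)}. \tag{20}$$

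Call $\omega_i$ *near* if $|\omega_i|\ge e^{-1/L^2}$, and *far* otherwise. Compare the averages of $\ln|p|$ over the images of $|\omega|=e^{-1/L}$ and $|\omega|=1$. Jensen's formula and the growth bound yield
$$\sum_i\big(1/L+\ln|\omega_i|\big)_+\le2T\sinh(1/L)+O(1).$$
The number $d$ of near zeros therefore satisfies
$$d\le2T+O(T/L). \tag{21}$$

For a sequence in $\ell^2$, a hat means that its first $m_0=\lceil L^3\rceil$ entries are set to zero. The far zeros contribute at most $Q\delta$ in norm to $\hat\Lambda$. The derivative of $(z^m/m)_{m\ge1}$ is
$$g_z=(1,z,z^2,\dots),$$
and $|\hat g_\omega|\le Q\delta$ for far $\omega$.

### C. Singular values

Let $\Omega$ be the multiset of the $d$ near zeros and their $d$ conjugates. Let $G:\mathbb C^{2d}\to\ell^2$ have the columns $\hat g_\omega$, $\omega\in\Omega$, and singular values $\sigma_1\ge\dots\ge\sigma_{2d}$. Define
$$\mathcal K=\{Gy+v:\ |y|\le1,\ |v|\le\delta\},\qquad \Phi(a)=\sum_i\ln^+(\sigma_i/\delta^a).$$

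Flatness implies that points close to $\Omega$ supply no new directions above the level $Q\delta$.

**Lemma 3.** *There is a radius $r=\exp(-O(\ln^2L))$, depending only on $L$, such that $r\le T^{-2}$ and $\hat g_z\in Q\mathcal K$ whenever $z$ is within $2r$ of $\Omega$.*

*Proof.* In this proof, sums run over all $\omega_i$ and their conjugates, near and far. Let $D\le60T$ be their number, and put $R(z)=\sum1/(z-\omega)$.

Identify $g_z$ with the power series $1/(1-zu)$. Then
$$\frac{g_z-g_\omega}{z-\omega}=u\,g_zg_\omega,\qquad ug_z=\frac{g_z-1}z .$$
By (20), the coefficients of $\sum g_\omega-D$ have $\ell^1$ norm at most $Q\delta$. Sum the first identity over $\omega$ and delete the first $m_0$ entries. For $\frac12\le|z|\le1-\frac1{4T}$, away from the poles of $R$, this gives
$$\Big(R(z)-\frac Dz\Big)\hat g_z=\sum\frac{\hat g_\omega}{z-\omega}+v,\qquad |v|\le Q\delta. \tag{22}$$

By Appendix B, we can choose $r$ so that every point of $\Omega$ is the center of a circle, with radius between $2r$ and $T^{-2}$, on which
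$$|R(z)|\ge\frac1{10}\sum\frac1{|z-\omega|}\ge\frac{T^2}{10}.$$
On this circle $|D/z|\le|R(z)|/2$. After division, the coefficients of the $\hat g_\omega$ in (22) have total modulus at most $20$. Hence $\hat g_z\in Q\mathcal K$ on the circle. The Poisson formula extends this to the interior, because $\mathcal K$ is closed and convex. ∎

The next inequality produces the circle in Theorem 1.

**Lemma 4.** *For $0\le a\le1$,*
$$\Phi(a)\le a^2\Phi(1)+O(T\ln^2L).$$

*Proof.* For $a<1/L$ this follows from $\sigma_1\le Q$. Assume $a\ge1/L$.

For a set $E$ of distinct points in the unit disk, Cauchy's determinant formula gives the Gram determinant of $\{g_z:z\in E\}$ as
$$\Gamma(E)=e^{-\mathcal E(E)}\prod_{z\in E}\frac1{1-|z|^2},\qquad \mathcal E(E)=\sum_{z\ne w\in E}\ln\Big|\frac{1-z\bar w}{z-w}\Big|\ge0,$$
where the sum is over ordered pairs. Repeated points give Gram determinant zero.

Let $G_0$ have the columns $g_\omega$, $\omega\in\Omega$. Then $2\Phi(a)\le\ln\det(1+\delta^{-2a}G_0^*G_0)$. Expanding in principal minors, we find a set $E\subset\Omega$, of some size $k\le2d$, with
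$$2\Phi(a)\le2akL-\mathcal E(E)+O(T\ln L). \tag{23}$$
If $k=0$, we are done.

Otherwise draw $k'=\lfloor k/a\rfloor$ independent points. Each is uniform on the circle of radius $r$ about a uniformly chosen point of $E$. The kernel in $\mathcal E$ is superharmonic in each variable, and its average over two points of one circle is at most $\ln(2/r)$. Some outcome $E'$ therefore satisfies
$$\mathcal E(E')\le a^{-2}\big(\mathcal E(E)+k\ln(2/r)\big). \tag{24}$$

The matrix with columns $g_z$, $z\in E'$, has norm at most $Q$. By Lemma 3 it equals $GM_1+M_2+M_3$, where $\|M_1\|\le Q$, $\|M_2\|\le Q\delta$ and $\operatorname{rank}M_3\le m_0$. Its singular value of index $m_0+i$ is thus at most $Q(\sigma_i+\delta)$, with $\sigma_i=0$ for $i>2d$. Consequently,
$$2k'L-\mathcal E(E')\le\ln\big(\delta^{-2k'}\Gamma(E')\big)\le2\Phi(1)+O(k'\ln^2L+m_0L).$$
Multiply by $a^2$ and use (23), (24), $a^2k'\le2d$ and $m_0L=O(T)$. ∎

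### D. Counting the signals

We prove Lemma 2 by three successive divisions into classes. Put $b=\psi(\gamma)/2$ and $a=\gamma-b$. Then $a,b\in[0,1]$ and
$$a^2+(1-b)^2=1. \tag{25}$$

*1) Coarse data.* Specify $\Lambda_1,\dots,\Lambda_{m_0}$ and $\operatorname{Im}c_0$ modulo $2\pi$ to accuracy $\delta$. Specify $d$, and specify an ordered list of the near zeros to accuracy $r_1=\exp(-O(\ln^2L))$, where $r_1\le r$ is chosen below. This gives $\exp(O(T\ln^2L))$ classes.

Fix a reference signal in one class, and use it to define $G$, $\mathcal K$ and $\Phi$. Every other member has near zeros $\omega_i+x_i$ with $|x_i|\le r_1$. Up to an error $Q\delta$, its sequence $\hat\Lambda$ differs from that of the reference by
$$f(x)=\sum_{i=1}^d\int_{\omega_i}^{\omega_i+x_i}\hat g_z\,dz.$$
By (20), $|\operatorname{Re}f(x)|\le Q\delta$.

*2) Positions of the zeros.* The real-linear map $Bx=\operatorname{Re}\sum_ix_i\hat g_{\omega_i}=\frac12G(x,\bar x)$ on $\mathbb R^{2d}$ has singular values $\sigma_i/\sqrt2$. Put
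$$\mathcal K_{\mathbb R}=\{Bx+v:\ |x|\le1,\ v\text{ real},\ |v|\le\delta\}.$$
Real and imaginary parts of elements of $\mathcal K$ belong to $\sqrt2\,\mathcal K_{\mathbb R}$.

Write $\operatorname{Re}f(x)=Bx+h(x)$. Lemma 3 and Cauchy's formula give $\hat g_z-\hat g_{\omega_i}\in(Qr_1/r)\mathcal K$ for $|z-\omega_i|\le r_1$. We can therefore choose $r_1$ so that $|x|\le\frac12$ and
$$h(x)-h(x')\in\tfrac14|x-x'|\,\mathcal K_{\mathbb R}.$$

Let $B^\dagger$ invert $B$ on its singular values that are at least $\delta$, and let it vanish on the orthogonal complement. Every $v\in\mathcal K_{\mathbb R}$ satisfies $|B^\dagger v|\le2$ and $|v-BB^\dagger v|\le2\delta$. The coordinates $\tilde x=x+B^\dagger h(x)$ thus satisfy
$$|\tilde x-\tilde x'|\ge\tfrac12|x-x'|,\qquad |\tilde x|\le1,\qquad |B\tilde x|\le Q\delta.$$
Hence $\tilde x$ lies in an ellipsoid with semiaxes $Q\min(1,\delta/\sigma_i)$. By (A1), we can specify $x$ to accuracy $\delta^b$ with a number of choices whose logarithm is at most
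$$\sum_i\ln^+\frac{\min(1,\delta/\sigma_i)}{\delta^b}+O(T\ln^2L)=2dbL-\Phi(1)+\Phi(1-b)+O(T\ln^2L).$$

*3) The phase.* If $|x-x'|\le\delta^b$, Lemma 3 gives
$$\operatorname{Im}\big(f(x)-f(x')\big)\in Q\delta^b\mathcal K_{\mathbb R}.$$
By (A1), a further $\exp(\Phi(a)+O(T))$ choices specify $\operatorname{Im}f(x)$ to accuracy $Q\delta^{a+b}=Q\delta^\gamma$.

These data determine $\Lambda$ to accuracy $Q\delta^\gamma$ in $\ell^2$. The terms with $m>4TL$ in (19) have total modulus at most $Q\delta$. By the Cauchy–Schwarz inequality, $p$ and hence $X$ are determined to accuracy $Q\delta^\gamma$ on $[-T,T]$.

The logarithm of the total number of classes is at most
$$2dbL+\Phi(a)+\Phi(1-b)-\Phi(1)+O(T\ln^2L).$$
By Lemma 4 and (25), the three terms involving $\Phi$ sum to at most $O(T\ln^2L)$. By (21), $2dbL\le2TL\psi(\gamma)+O(T)$. This proves Lemma 2, Proposition 2 and Theorem 1. ∎

## VI. Applications

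### A. Constant-intensity transmission

Suppose that the permitted loss is $\varepsilon=P^{-\beta}$ for a fixed $\beta\ge0$. Theorem 1 gives
$$\lim_{P\to\infty}\frac{C(P,P^{-\beta})}{\ln P}=\begin{cases}1-\beta,&0\le\beta\le\frac12,\\[1mm] \frac12\Big(1+\beta-\sqrt{\beta^2+2\beta-1}\Big),&\beta\ge\frac12.\end{cases}$$
The sampled ring model has pre-log $\frac12$, which agrees with this limit only at $\beta=\frac12$. For smaller $\beta$, the filter creates enough amplitude variation to exceed it. For larger $\beta$, no constant-envelope modulation reaches it.

A receiver without a filter gains at most $\varepsilon P$ nats per unit time, since a signal of energy $E$ carries at most $E$ nats in complex white noise of unit density. Thus (3) also holds for an unrestricted receiver when $\varepsilon\le1/P$.

These statements apply to constant-intensity optical formats such as those of [3] whenever the link is modeled by (1). Dispersion and nonlinear signal–noise interaction are not part of that model.

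### B. Small peak-to-average power ratio

One may instead keep the band limit exact and relax the envelope constraint.

**Theorem 2.** *Let $P\ge1$ and $0<\delta\le1$. Consider $Y=\sqrt PX+W$ with codewords $X\in\mathcal P$ satisfying $\|X\|=1$ and $|X(t)|^2\le1+\delta$. Up to an error $O(\ln^2(2+\ln(1/\delta)))$, the capacity is $F(\ln P,2\ln(1/\delta))$ for $P\le\delta^{-2}$, and*
$$\ln P-\sqrt2\,\ln(1/\delta)\qquad\text{for }P\ge\delta^{-2}.$$

*Proof.* The reductions of Section II apply unchanged. The function $|X|^2-1$ has mean zero and is at most $\delta$, so $X\in\mathcal A(2\delta)$. Proposition 2 and (5) give the upper bound, since $\psi(1)=2-\sqrt2$.

The signals in $\mathcal X+\delta\mathcal B$ have peak-to-average power ratio $1+O(\delta)$. For $\rho\ge\delta$, use (10). For $\rho\le\delta$, take $\tau=0$ in (9). The set then contains $e^{N((2-\sqrt2)L-O(1))}$ disjoint translates of $\delta\mathcal B$, and a volume comparison gives the stated rate. Normalizing to $\|X\|=1$ discards one bounded real parameter, which changes $H$ by at most $O(1)$ for large $N$. ∎

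## VII. Conclusion

For an ideal filter and AWGN, the capacity of constant-envelope signaling is given by (2) at every level of spectral loss, up to the error in (3). Once $P\ge\varepsilon^{-2}$, it is within a constant of the capacity of an unconstrained channel with power $\varepsilon P$. Below that point, the SNR penalty asymptotically follows a quarter circle.

The constants have not been optimized, so the result is an asymptotic law rather than a numerical design bound. Whether the term $\ln^2(2+A)$ in (3) can be replaced by a constant remains open.

## Appendix A: Review of Covering and Volume Estimates

We use the following standard results.

- *Bernstein's inequality* [14]: a trigonometric polynomial with frequencies in $[-f_0,f_0]$ satisfies $\|g'\|_p\le2\pi f_0\|g\|_p$ for $1\le p\le\infty$.
- *Bézout's theorem* [15]: the number of isolated solutions of $m$ polynomial equations in $m$ complex unknowns is at most the product of their degrees.
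- *Mirsky's inequality* [16]: the Euclidean distance between the ordered singular values of two operators is at most the Hilbert–Schmidt norm of their difference.
- *Šidák's inequality* [17]: centered, jointly Gaussian real variables satisfy $\Pr(|\xi_i|\le c_i\text{ for all }i)\ge\prod_i\Pr(|\xi_i|\le c_i)$.

**(A1)** *An ellipsoid in $\mathbb R^m$ with semiaxes $a_i$ is covered by $e^{O(m)}\prod_i\max(1,a_i/\rho)$ balls of radius $\rho$.*

Balls of radius $\rho/2$ about a maximal $\rho$-separated subset are disjoint. They lie in the ellipsoid with semiaxes $2\max(a_i,\rho)$, and comparing volumes gives the claim.

**(A2)** *The $N$-periodic trigonometric polynomials of degree at most $N$ with $\|g\|_1\le1$ are covered by $e^{O(N)}$ unit balls of $L^2$. The same holds for $\{\Pi f:\|f\|_1\le1\}$.*

Normalized samples at $2N+1$ equally spaced points give $m=4N+2$ real orthonormal coordinates. By Bernstein's inequality for $p=1$, their $\ell^1$ norm is $O(\sqrt m)$. The $\ell^1$ ball of radius $\sqrt m$ contains the Euclidean unit ball and has at most $e^{O(m)}$ times its volume. The packing argument of (A1) now applies.

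For the second claim, replace $f$ by a de la Vallée Poussin mean $g$ of degree at most $N$, with $\Pi g=\Pi f$ and $\|g\|_1\le3\|f\|_1$ [14].

**(A3)** *Let $k\le N$, $R\ge1$ and $b>0$. The polynomials of degree less than $k$ with $|q|\le\frac14$ on $|z|\le1$ and $|q|\le b$ on $|z|\le R$ form a set of volume at least*
$$e^{-O(N)}\frac{\pi^k}{k!}\prod_{l<k}t_l^2,\qquad t_l=\min(1,bR^{-l}).$$

Let the coefficients be independent circular Gaussian variables of variances $t_l^2/N$. Take $8N$ equally spaced points on each of the two circles. The real and imaginary parts of $q$ on the first grid, and of $q/b$ on the second, have variance at most one.

By Šidák's inequality, all of them have modulus at most $1/12$ with probability at least $e^{-O(N)}$. By Bernstein's inequality, the maximum on each circle is at most twice the maximum on its grid, so both constraints then hold. The Gaussian density is at most $\prod_lN/(\pi t_l^2)$, and $k!/N^k\ge e^{-N}$. The claim follows.

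The case $k=N$, $R=b=1$ gives the volume bound for $\mathcal B$.

## Appendix B: An Isolating Circle

**Lemma 5.** *Consider $D$ points of the plane, counted with multiplicity, and let $r>0$. Each of the points is the center of a circle, with radius between $2r$ and $3r\exp(150\ln^2(8D))$, that avoids all the points and on which*
$$\Big|\sum_\omega\frac1{z-\omega}\Big|\ge\frac1{10}\sum_\omega\frac1{|z-\omega|}.$$

*Proof.* Place the chosen point at the origin. Let $m(t)$ count the points with $|\omega|\le t$, and put $\alpha=1/(150\ln(8D))$. Let $t_0$ maximize $m(t)t^{-\alpha}$ on $[r,\infty)$. Then $t_0\le rD^{1/\alpha}$. Rescale so that $t_0=1$, and put $m=m(1)$. We have $m(t)\le mt^\alpha$ for $t\ge1$. We look for a radius in $[2,3]$.

For $|\omega|\le1$ we have $\operatorname{Re}(z/(z-\omega))\ge\frac23$. These terms have a sum of modulus at least $2m/9$, and their moduli sum to at most $m$.

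The moduli of the terms with $|\omega|>4$ sum to at most
$$4\sum_{|\omega|>4}\frac1{|\omega|}\le4m\int_1^\infty\frac{t^\alpha-1}{t^2}\,dt\le8\alpha m.$$

At most $2\alpha m$ points satisfy $1<|\omega|\le4$. Delete from $[2,3]$ the radii within $1/(4D)$ of their moduli. A set of measure at least $\frac12$ remains. On it, each function $1/|t-|\omega||$ has integral at most $2\ln(8D)$. For some remaining radius, these points therefore contribute at most $8\alpha m\ln(8D)$ everywhere on the circle.

The last two contributions total less than $m/9$. The full sum thus has modulus at least $m/9$, while the moduli of its terms sum to at most $10m/9$. ∎
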